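\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathds{1}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\Rot}{Rot}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Tight pseudo-dimension bounds for quantum circuits}
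\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the pseudo-dimension of the output probabilities of quantum circuits up to an absolute constant factor. For $\gamma\geq n/2$ two-qudit unitaries on $n$ qudits of dimension $d$, and any depth of at least two that can hold that many gates, it is $\Theta(\min\{d^4\gamma\log\gamma,d^n\})$ as soon as $n$ exceeds an absolute constant. For circuits of quantum operations it is $\Theta(\min\{d^8\gamma\log\gamma,d^{2n}\})$. The upper bounds allow the architecture to vary, while the lower bounds are attained by a fixed one-dimensional brickwork. This answers the questions of Caro and Datta about the dependence on size, depth and qudit dimension. We give applications to state preparation and to learning.
\end{abstract}

\maketitle

\section{Introduction}
Learning theory measures the expressive power of a function class by the number of points on which its members can behave independently. For real-valued functions this number is the pseudo-dimension of \citet{Pollard.1984}. It involves no accuracy parameter, so it remains informative when the functions take very small values, as the outcome probabilities of a large quantum system do.

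\citet{Caro.2020} brought this measure to quantum circuits. For circuits of depth $\delta$ with $\gamma$ two-qudit unitaries, they proved the upper bound $\cO(d^4\gamma\log\gamma)$ if the architecture is fixed and $\cO(\delta d^4\gamma^2\log\gamma)$ if it may vary. For general quantum operations they obtained $\cO(\delta d^8\gamma^2\log\gamma)$. Their lower bound was $\Omega(d)$, and they asked for the true dependence on size, depth and dimension.

We determine all three, together with the dependence on the number of qudits. Each unitary gate contributes $\Theta(d^4\log\gamma)$, which is a logarithmic factor more than its number of parameters, until the dimension of the state space is reached. Once the depth is at least two, neither additional depth nor a free choice of wiring gains more than a constant factor at a given size.

\subsection{Related Work}
\citet{Liang.2023} extended the bounds of Caro and Datta to measurements of higher rank. For qubit circuits with architecture in a family $A$, \citet{Zhao.2024} proved the bound $128\gamma\log(16e\gamma|A|)$. When all architectures are allowed, this is free of $\delta$ but still quadratic in $\gamma$. \citet{Caro.2022} obtained generalization bounds governed by $\gamma\log\gamma$ from covering numbers. These refer to a positive accuracy and do not bound the pseudo-dimension. Our upper bound is a short combination of the polynomial method of \citet{Goldberg.1995} and \citet{Caro.2020} with a union bound over architectures, as in \citet{Caro.2022}. Our main contribution is the lower bound.

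\citet{Chen.2022} gave a linear lower bound on the VC-dimension of certain circuit classifiers. For several tensor network models, \citet{Khavari.2021} proved upper and lower bounds that differ by a logarithmic factor. One special case of our lower bound follows from classical work. By \citet{Lupanov.1958}, every Boolean function of $k$ bits has a circuit of size $\cO(2^k/k)$; see \citet{Rosenthal.2024} for a version for quantum states. This gives $\Omega(\gamma\log\gamma)$ on $\Theta(\gamma)$ qubits when wiring and depth are free. There the logarithm comes from the choice of wires, which is unavailable in a fixed architecture.

Our constructions use several known ideas. Reading many bits from one real parameter is the principle of bit extraction for neural networks \citep{Bartlett.1998}. Postselected teleportation turns sequential computations into shallow ones \citep{Terhal.2004,Schuch.2007}. Postselections can be deferred with a counter \citep{Low.2018,Vasconcelos.2025}, and we develop a nearest-neighbour version with constant-factor overhead in depth. Finally, adding enough depolarizing noise makes a Hermiticity-preserving map completely positive \citep{Horodecki.2002}.

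\subsection{Overview of Results}
The classes $\cF_{\delta,\gamma}$ and $\cG_{\delta,\gamma}$ consist of the outcome probabilities of product measurements on circuits of unitaries and of quantum operations, respectively.

\begin{theorem*}[Tight pseudo-dimension bounds, Informal]
If $n$ exceeds an absolute constant, then for all $d\geq2$, $\delta\geq2$ and $n/2\leq\gamma\leq n\delta/2$,
\[
\Pdim(\cF_{\delta,\gamma})=\Theta\big(\min\{d^4\gamma\log\gamma,\,d^n\}\big),\qquad
\Pdim(\cG_{\delta,\gamma})=\Theta\big(\min\{d^8\gamma\log\gamma,\,d^{2n}\}\big).
\]
The constants are absolute, and a fixed brickwork architecture attains both orders.
\end{theorem*}

The range of $\gamma$ says only that there are enough gates to touch every qudit, and that a layer holds at most $n/2$ gates. The formal statement is Theorem~\ref{thm:main}.

The lower bound has three ingredients. First, $L$ angles suffice to control the signs of the cosines of $\Omega(L\log L)$ sums, each of which uses every angle at most once. Second, a circuit can evaluate these cosines while storing $\Omega(d^4)$ angles per gate, or $\Omega(d^8)$ for operations. Third, the workspace of this circuit can be reused until a constant fraction of all coordinates of the output is under control.

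Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:results} proves the theorem. Sec.~\ref{sec:appl} treats state preparation and learning, and Sec.~\ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Logarithms are binary, $[k]=\{0,\ldots,k-1\}$, and $\mathbf{1}[\cdot]$ is the indicator of a condition. All implied constants are absolute.

\subsection{Quantum Circuits and Their Function Classes}
An \emph{architecture} $\cN$ on $n$ qudits is a sequence of layers, each a set of disjoint pairs of qudits. Its depth is the number of layers and its size is the total number of pairs. Placing a gate on each pair and applying the circuit to $|0\rangle^{\otimes n}$ gives a possibly subnormalized state $\rho$, and hence a function
\[
f(x)=\langle x|\rho|x\rangle
\]
of a product unit vector $x\in(\IC^d)^{\otimes n}$. Let $\cF_\cN$ be the class obtained from unitary gates. Let $\cG_\cN$ be the class obtained from quantum operations, that is, completely positive trace-non-increasing maps. The unions over all architectures of depth at most $\delta$ and size at most $\gamma$ are $\cF_{\delta,\gamma}$ and $\cG_{\delta,\gamma}$. To treat both cases together we write
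\[
(\cH,D)=(\cF,d)\quad\text{or}\quad(\cH,D)=(\cG,d^2).
\]

The \emph{brickwork} $\cB_{n,\delta}$ has $\delta$ layers, which alternate between the pairs $(1,2),(3,4),\ldots$ and the pairs $(2,3),(4,5),\ldots$. Any depth-$t$ circuit of one-site and nearest-neighbour gates on a line fits into a brickwork of depth $2t$. Enlarging $n$ or $\delta$ does not decrease the pseudo-dimension, since we can insert identities and measure the additional qudits in $|0\rangle$.

We write $|a)$, $a\in[q]$, for the standard basis of $\IR^q$, and $(a|$ for the coordinate functionals. For unitary circuits, $|a)$ will stand for $|a\rangle$. For operations we use the following coordinates on the $D$-dimensional real space of Hermitian $d\times d$ matrices.

Pure states span this space. Hence there are unit vectors $x_0,\ldots,x_{D-1}$ whose functionals $\ell_a(B)=\langle x_a|B|x_a\rangle$ form a basis of its dual. Number them so that $\ell_1,\ldots,\ell_{D-1}$ remain independent on the traceless matrices. Put $B_0=\id/d$, and let $B_1,\ldots,B_{D-1}$ be the traceless matrices with
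\begin{equation}\label{eq:dual}
\ell_a(B_b)=\mathbf{1}[a=b]\qquad(a,b\geq1).
\end{equation}
We identify $|a)$ with $B_a$, and write $x_z=x_{z_1}\otimes\cdots\otimes x_{z_n}$ for a string $z$. Thus $|0^n)$ is the maximally mixed state and $(0^n|$ is the trace.

\begin{lemma}\label{lem:damp}
Let $k\in\{1,2\}$ and let $A$ range over a bounded set of real linear maps on $(\IR^{d^2})^{\otimes k}$ with $(0^k|A=0$. For all sufficiently small $\kappa>0$, every map $|0^k)(0^k|+\kappa A$ is a quantum channel.
\end{lemma}
\begin{proof}
The map preserves Hermiticity and trace. Its Choi matrix is a small Hermitian perturbation of that of the completely depolarizing channel, which is positive definite.
\end{proof}

\subsection{Classical Learning Theory}
\begin{definition}
A real function class \emph{pseudo-shatters} $m$ points $x^{(1)},\ldots,x^{(m)}$ if, for some thresholds $y_1,\ldots,y_m$, its members $f$ realize all $2^m$ patterns $(\mathbf{1}[f(x^{(i)})\geq y_i])_i$. The \emph{pseudo-dimension} $\Pdim$ is the supremum of such $m$. For binary functions this is the VC-dimension.
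\end{definition}

We use two counting results.

\begin{theorem}[{\citealp{Warren.1968}; \citealp[Corollary 2.1]{Goldberg.1995}}]\label{thm:warren}
If $m\geq P$, then $m$ real polynomials of degree at most $k\geq1$ in $P$ variables realize at most $(8ekm/P)^P$ sign vectors in $\{-1,0,1\}^m$.
\end{theorem}

\begin{theorem}[\citealp{Sauer.1972}]\label{thm:sauer}
A subset of $\{\pm1\}^m$ of VC-dimension at most $k$ has at most $\sum_{i\leq k}\binom mi$ elements.
\end{theorem}

The binary entropy of $1/12$ is less than $0.42$, so
\begin{equation}\label{eq:entropy}
\sum_{i\leq m/12}\binom mi\leq2^{0.42m}.
\end{equation}

\section{Tight Pseudo-Dimension Bounds for Quantum Circuits}\label{sec:results}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $d\geq2$, $n\geq n_0$, $\delta\geq2$ and $n/2\leq\gamma\leq n\delta/2$, and let $(\cH,D)$ be $(\cF,d)$ or $(\cG,d^2)$. Then there is a brickwork $\cN$ on some or all of the qudits, of depth at most $\delta$ and size at most $\gamma$, such that
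\[
c\min\{D^4\gamma\log\gamma,\,D^n\}\leq\Pdim(\cH_\cN)\leq\Pdim(\cH_{\delta,\gamma})\leq\min\{8D^4\gamma\log(10\gamma),\,18D^n\}.
\]
The upper bound requires only $2\leq n\leq2\gamma$.
\end{theorem}

\subsection{Variable Circuit Structure}
We apply Theorem~\ref{thm:warren} to each architecture separately and then add up the counts.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
After padding with identities, the wiring of a circuit is a list of $\gamma$ pairs. There are at most $n^{2\gamma}\leq(2\gamma)^{2\gamma}$ lists. For a fixed list and a fixed $x$, the value $f(x)$ is a polynomial of degree at most $2\gamma$ in the $P=2D^4\gamma$ real and imaginary parts of the gate entries.

Suppose that $m=uP$ points are pseudo-shattered. If $u\geq4$, then
\[
2^m\leq(2\gamma)^{2\gamma}(16e\gamma u)^P,\qquad\text{so}\qquad 2^u\leq32e\gamma^2u\leq(10\gamma)^2\,2^{u/2}.
\]
Thus $u\leq4\log(10\gamma)$, which also holds if $u<4$. This is the first bound.

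The value $f(x)$ is also a polynomial of degree at most $2$ in the $P=2D^n$ real coordinates of the output vector or output matrix. With this $P$, a pseudo-shattered set of size $uP\geq P$ satisfies $2^u\leq16eu$, and so $u<9$.
\end{proof}

\begin{remark}\label{rem:inputs}
The first count is unchanged if the argument of $f$ includes the input state. So $8D^4\gamma\log(10\gamma)$ also bounds the classes with variable inputs. Since a fixed input is a special case, Theorem~\ref{thm:main} shows that this bound is tight whenever $D^4\gamma\log\gamma\leq D^n$.
\end{remark}

\subsection{Fixed Circuit Structure}
We begin the lower bound with a family of trigonometric functions. Fix integers $p,R\geq1$ and put $L=64^R$. Let $H$ be a $64\times64$ Hadamard matrix, and set
\[
H_r=H^{\otimes r}\otimes\id_{64}^{\otimes(R-r)}\qquad(1\leq r\leq R).
\]
The entries of $H_r$ lie in $\{0,\pm1\}$, and $8^{-r}H_r$ is orthogonal. A parameter $\theta$ assigns a vector $\theta(\alpha)\in\IR^L$ to each \emph{address} $\alpha\in[p]^4$. Define
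\[
\cI=[p]^4\times\{1,\ldots,R\}\times[64]^R,\qquad
\Phi_\omega(\theta)=\big(H_r\theta(\alpha)\big)_s\quad\text{for }\omega=(\alpha,r,s)\in\cI.
\]
There are $p^4L$ real parameters, whereas $|\cI|=p^4LR$.

\begin{lemma}\label{lem:cos}
There is a set $S\subseteq\cI$ with $|S|\geq|\cI|/12$ on which the numbers $\cos\Phi_\omega(\theta)$ realize every vector of nonzero signs.
\end{lemma}
\begin{proof}
Let $\mathcal P\subseteq\{\pm1\}^\cI$ be the set of sign vectors without zeros that these cosines realize. Take any vector in $\{\pm1\}^\cI$. For a fixed $\alpha$, write its entries as the cosines of vectors $\varphi_1,\ldots,\varphi_R\in\{0,\pi\}^L$. Choose $\vartheta_1,\ldots,\vartheta_R\in\IR^L$ in this order so that
\[
H_r\vartheta_r\in[-\pi,\pi]^L,\qquad H_r(\vartheta_1+\cdots+\vartheta_r)\equiv\varphi_r\pmod{2\pi}.
\]
This is possible because $H_r$ is invertible. Put $\theta(\alpha)=\sum_r\vartheta_r$. Modulo $2\pi$, the vector $H_r\theta(\alpha)$ differs from $\varphi_r$ by a vector of norm
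\[
\Big\|H_r\sum_{k>r}\vartheta_k\Big\|_2\leq\sum_{k>r}8^{r-k}\pi\sqrt L\leq\frac{\pi\sqrt L}{7}.
\]
At most $4L/49<L/12$ entries of this error have modulus at least $\pi/2$. At every other entry, the cosine has the prescribed sign. Do this for each $\alpha$. Every $\Phi_\omega$ is a nonzero linear form, so a small perturbation of $\theta$ makes all cosines nonzero and preserves the correct signs.

Thus every vector in $\{\pm1\}^\cI$ is within Hamming distance $|\cI|/12$ of $\mathcal P$. By \eqref{eq:entropy}, $|\mathcal P|\geq2^{0.58|\cI|}$. Theorem~\ref{thm:sauer} and \eqref{eq:entropy} now show that the VC-dimension of $\mathcal P$ exceeds $|\cI|/12$.
\end{proof}

We will first compute these cosines with unphysical gates. A \emph{linear circuit} of local dimension $q$ and width $w$ applies real linear maps to single sites or neighbouring sites of $(\IR^q)^{\otimes w}$, starting from $|0^w)$. It is \emph{orthogonal} if all its gates are. A gate specified on only some basis vectors is zero on the others, unless we say otherwise.

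\begin{definition}
Consider linear circuits indexed by $\theta$, with outputs $v_\theta$, whose gate positions are independent of $\theta$ and whose gates are bounded uniformly in $\theta$. They \emph{display the cosines} if there are $\lambda>0$ and strings $z_\omega$, independent of $\theta$, with
\[
(z_\omega|v_\theta=\lambda\cos\Phi_\omega(\theta)\qquad(\omega\in\cI).
\]
\end{definition}

\begin{lemma}\label{lem:read}
Suppose that linear circuits of local dimension $q$ on $\cB_{w,t}$ display the cosines, where $w$ is even and $t\geq2$.
\begin{enumerate}
\item[(a)] If they are orthogonal and $q\leq d$, then $\Pdim(\cF_{\cB_{w,t}})\geq|\cI|/12$.
\item[(b)] If $q\leq d^2-1$, then $\Pdim(\cG_{\cB_{w,t}})\geq|\cI|/12$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend the gates by the identity to unitaries. The circuit with parameter $\theta/2$ gives outcome $z_\omega$ with probability $\lambda^2(1+\cos\Phi_\omega(\theta))/2$. Apply Lemma~\ref{lem:cos} with threshold $\lambda^2/2$.

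(b) Shift the labels of the linear circuit to $1,\ldots,q$. Replace each first-layer gate $A$ by $|00)(00|+\kappa A|11)(00|$, and each later gate $A$ by $|00)(00|+\kappa A$. By Lemma~\ref{lem:damp} these are channels for some $\kappa$ independent of $\theta$.

After the first layer, each pair is in the state $|00)+\kappa A|11)$. Expand the product of these states. The second layer annihilates every term in which one pair takes the first summand and a neighbouring pair takes the second. So the output is $|0^w)+\kappa^Nv_\theta$, where $N$ is the size of $\cB_{w,t}$. By \eqref{eq:dual},
\[
f(x_{z_\omega})=d^{-w}+\kappa^N\lambda\cos\Phi_\omega(\theta).
\]
Apply Lemma~\ref{lem:cos} with threshold $d^{-w}$.
\end{proof}

To obtain orthogonal gates, we rescale all gates by a common positive constant so that they are contractions. We then \emph{dilate} each gate $A$ to the orthogonal matrix
\begin{equation}\label{eq:dilate}
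\begin{pmatrix}A&\sqrt{\id-AA^{\mathsf T}}\\ \sqrt{\id-A^{\mathsf T}A}&-A^{\mathsf T}\end{pmatrix}.
\end{equation}
The blocks are indexed by an extra \emph{flag} bit on the left site of the gate. The block from flag $0$ to flag $0$ is $A$.

This already settles depth two. Below, $\Rot(\varphi)$ is the rotation of $\IR^2$ by the angle $\varphi$, and a \emph{trit} is a register with labels $0,\pm1$.

\begin{lemma}\label{lem:two}
For $n\geq320$ and every $d\geq2$, we have $\Pdim(\cH_{\cB_{n,2}})=\Omega(D^4n\log n)$.
\end{lemma}
\begin{proof}
Let $L$ be the largest power of $64$ with $5L\leq n$. Number the coordinates of $\theta(\alpha)$ by $i=1,\ldots,L$.

First let $D\geq6$ and $p=\lfloor D/6\rfloor$. Take $4L$ sites, each consisting of a $p$-dimensional register and a trit. The first layer prepares $\sum_{a\in[p],\,k\in\{0,1\}}|a,k;a,k)$ on each pair. The second layer acts by
\begin{align*}
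|\alpha_1,k;\alpha_2,k')&\mapsto\sum_{\alpha_3,\alpha_4,m}\Rot\big(m\theta_i(\alpha)\big)_{kk'}\,|\alpha_3,m;\alpha_4,0)&&\text{on sites }(4i-2,4i-1),\\
|a,k;a',k')&\mapsto\mathbf{1}[k=k']\,|a,0;a',0)&&\text{on sites }(4i,4i+1),\ i<L.
\end{align*}
Consider the string that reads $(\alpha_1,0;\alpha_3,m_i;\alpha_4,0;\alpha_2,0)$ on the $i$th group of four sites. Its coefficient is
\[
\Big(\prod_i\Rot\big(m_i\theta_i(\alpha)\big)\Big)_{00}=\cos\sum_im_i\theta_i(\alpha).
\]
With $m_i=(H_r)_{si}$, these circuits display the cosines. Normalize the vectors prepared in the first layer, dilate the second layer, and append zero flags to the strings. This gives orthogonal circuits of local dimension $6p$ that display the cosines. Lemma~\ref{lem:read} yields the lower bound $p^4LR/12$ for both choices of $\cH$.

For $D<6$, it suffices to treat unitary qubit circuits with $p=1$. Prepare $2L+1$ Bell pairs. Between consecutive pairs apply the gates
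\[
\langle bb'|U_j|kk'\rangle=2^{-1/2}\big(\Rot(\varphi_j)\mathsf Z^b\mathsf X^{b'}\big)_{kk'}\qquad(1\leq j\leq2L),
\]
where $\mathsf X,\mathsf Z$ are Pauli matrices. Each $U_j$ has orthonormal rows. Take outcome $0$ on the two end qubits and outcome $(b_j,0)$ at gate $j$. The amplitude is a fixed positive multiple of
\[
\Big(\prod_j\Rot(\varphi_j)\mathsf Z^{b_j}\Big)_{00}=\cos(\varphi_1\pm\varphi_2\pm\cdots\pm\varphi_{2L}),
\]
and the $b_j$ can produce any signs. Since the cosine is even, the sign of $\varphi_1$ is free as well. Setting $\varphi_{2i-1}=\varphi_{2i}=\theta_i/2$ gives $\cos\sum_im_i\theta_i$ for every $m\in\{0,\pm1\}^L$, so Lemma~\ref{lem:read}(a) applies.
\end{proof}

\subsection{Extension to Deep Circuits}
When the size is much larger than the number of qudits, many gates must consult the same registers. We write $L=gT$, where $g=64^{R_1}$, $T=64^{R_2}$, $R_1\geq1$ and $R_2\geq0$. The angles will be handled by $g$ groups of sites during $T$ steps of constant depth.

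\begin{lemma}\label{lem:linear}
For $p\geq128$, the cosines are displayed at distinct strings $z_\omega$, with $\lambda=1$, by linear circuits of local dimension $162p$, width $\cO(g+\log T/\log p)$ and depth $\cO(T)$. If $T\geq g$, one can also ensure that $v_\theta=\sum_\omega\cos\Phi_\omega(\theta)\,|z_\omega)$.
\end{lemma}
\begin{proof}
Each site has a main register of dimension $p$, two spare trits, two trits called $m$ and $b$, and a \emph{plane register} $\IR^2$. The total dimension is $162p$.

\emph{Sweeps.} A sweep is an operator of the form
\[
\sum_{k_1,\ldots,k_{w-1}\in\{0,\pm1\}}A^{(1)}_{k_1}\otimes A^{(2)}_{k_1k_2}\otimes\cdots\otimes A^{(w)}_{k_{w-1}}
\]
on the registers other than the spare trits. It describes a head with a three-dimensional memory that passes once along the line and acts linearly at each site. A sweep takes constant depth. Indeed, two layers prepare $\sum_k|k)|k)$ on the facing spare trits of all neighbouring sites. Site $j$ then applies $\sum_{k,k'}A^{(j)}_{kk'}\otimes|00)(kk'|$, with one index omitted at the ends. This also resets the spare trits.

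\emph{Coefficients.} Encode $(r,s)$ by the word $\sigma$ of length $R$ with letters $\sigma_k=(s_k,\mathbf{1}[k\leq r])$ from an alphabet of size $128$. For $a,j\in[64]$, put $\mu((a,1),j)=H_{aj}$ and $\mu((a,0),j)=\mathbf{1}[a=j]$. Split a column index as $j=(i,\tau)\in[64]^{R_1}\times[64]^{R_2}$. Then
\[
(H_r)_{sj}=\prod_{k=1}^R\mu(\sigma_k,j_k)=m_i(\sigma)\,b_\tau(\sigma),
\]
where $m_i(\sigma)$ is the product of the first $R_1$ factors and $b_\tau(\sigma)$ is the product of the others. Both are defined for all words $\sigma$ and lie in $\{0,\pm1\}$.

\emph{Layout.} The leftmost sites store a word $\sigma$, with up to $\lfloor\log_{128}p\rfloor$ letters in each main register. They are followed by $g$ groups of six sites. In group $i$, four main registers hold an address $\alpha^{(i)}$ and two are scratch registers. The trits $m,b$ and the plane register of a group are those of its first scratch site. Since $R\leq g+\log T$, the width is as claimed.

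One layer of single-site maps prepares the sum, with coefficients $1$, over all words $\sigma$, all addresses $\alpha^{(i)}$ and all values $m_i$ of the groups' trits $m$. The remaining registers stay at $0$. We identify each plane register with $\IC$, so that its initial value is the number $1$.

\emph{Step $\tau$.} A sweep computes $b_\tau(\sigma)$ as a running product and overwrites the trit $b$ of every group with it. Then every group $i$, with address $\alpha=\alpha^{(i)}$, does the following in parallel.
\begin{enumerate}
\item It copies $\alpha_1,\alpha_2$ into the scratch registers, using $|a)|0)\mapsto|a)|a)$.
\item It applies to the two scratch sites the gate
\[
|a_1,a_2,m,b)\otimes\xi\mapsto\sum_{a_3,a_4}|a_3,a_4,m,b)\otimes\Rot\big(mb\,\theta_{(i,\tau)}(a_1,a_2,a_3,a_4)\big)\xi,
\]
where $\xi$ is the content of the plane register.
\item It compares the scratch registers with $\alpha_3,\alpha_4$ and resets them, using the map $|a)|a')\mapsto\mathbf{1}[a=a']\,|a)|0)$.
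\end{enumerate}
With swaps inside the group, this takes constant depth. Its net effect is to rotate the plane register by $m_ib_\tau(\sigma)\theta_{(i,\tau)}(\alpha^{(i)})$.

\emph{Output.} After all $T$ steps, reset the trits $b$. A further sweep multiplies the $g$ plane registers as complex numbers, resets them, and takes the real part of the product. This is a sweep because complex multiplication is real-bilinear. The string with data $\sigma,(\alpha^{(i)})_i,(m_i)_i$ and zeros elsewhere now has coefficient
\[
\cos\sum_{i,\tau}m_ib_\tau(\sigma)\theta_{(i,\tau)}(\alpha^{(i)}),
\]
and no other strings occur. For $\omega=(\alpha,r,s)$, let $z_\omega$ be the string in which $\sigma$ encodes $(r,s)$, and $\alpha^{(i)}=\alpha$ and $m_i=m_i(\sigma)$ for all $i$. This proves the first assertion.

If $T\geq g$, we delete the remaining strings. One sweep checks that the second components of the letters form a word $1^r0^{R-r}$ with $r\geq1$. A constant number of layers check that neighbouring groups have equal addresses. For each $i$, one sweep checks that $m_i=m_i(\sigma)$. The additional depth is $\cO(g)$.
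\end{proof}

A fresh flag for every gate would require too many sites. The next lemma shows that flags can be reused at a constant-factor cost in depth. Its proof is in the Appendix.

\begin{lemma}\label{lem:orth}
Let $q\geq3$ and $p=\max\{128,\lfloor q/2916\rfloor\}$. The cosines are displayed at distinct strings $z_\omega$ by orthogonal circuits $U_\theta$ of local dimension $q$, width $w=\cO(g+\log T/\log q)$ and depth $\cO(T)$. If $T\geq g^2$, these can be chosen together with orthogonal circuits $U'_\theta$ on the same sites, of depth $\cO(T)$ and with gate positions independent of $\theta$, such that
\begin{equation}\label{eq:clean}
(U_\theta+U'_\theta)|0^w)=2\lambda\sum_{\omega\in\cI}\cos\Phi_\omega(\theta)\,|z_\omega).
\end{equation}
\end{lemma}

\subsection{Extension to the Full State Space}
The circuits of Lemma~\ref{lem:orth} control only a small fraction of the coordinates of their output. We now add up many translated copies of \eqref{eq:clean}, without using further qudits.

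\begin{lemma}\label{lem:sum}
Let $D\geq4$ and $T\geq\max\{g^2,n\}$. Suppose that the circuits of Lemma~\ref{lem:orth} for $q=D-1$ have width at most $n$. If $1\leq M\leq D^n/(4|\cI|)$ is an integer, then
\[
\Pdim(\cH_{\cB_{n,t}})\geq M|\cI|/24\qquad\text{for some }t=\cO(MT).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Circuits that fix $|0^n)$.} Pad $U_\theta$ and $U'_\theta$ to width $n$ and shift their labels to $1,\ldots,D-1$, so that their input becomes $|1^n)$. Extend every gate by the identity on basis vectors in which one of its sites has label $0$. These gates preserve the \emph{support} of a string, meaning its set of nonzero positions.

Let $Y$ be the set of strings in $[D]^n$ whose first label is nonzero. The group $\IZ_{D-1}\times\IZ_D^{n-1}$ acts simply transitively on $Y$ by cyclic shifts, written $z\mapsto z+u$. Let $P_u$ act in this way on $Y$ and fix all other strings. To implement $P_u$, first shift the nonzero labels of site $1$. Then swap the content of site $1$, called the \emph{marker}, along the line and back. On the outward trip, add $u_j$ to the $j$th label if the marker is nonzero. This takes $\cO(n)$ permutation gates. Each of them touches the marker and fixes the all-zero input.

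The circuit $E=P_{(0,1,\ldots,1)}$ maps $|10^{n-1})$ to $|1^n)$. For parameters $\theta_1,\ldots,\theta_M$ and translations $u_1,\ldots,u_M$, put $V_i=P_{u_i}U_{\theta_i}E$ and $V'_i=P_{u_i}U'_{\theta_i}E$. These circuits fix $|0^n)$, and by \eqref{eq:clean},
\[
\xi_i:=(V_i+V_i')|10^{n-1})=2\lambda\sum_\omega\cos\Phi_\omega(\theta_i)\,|z_\omega+u_i).
\]

\emph{Step 2: The translations.} Let $S$ be as in Lemma~\ref{lem:cos}. Call a pair $(i,\omega)$ with $\omega\in S$ \emph{isolated} if $z_\omega+u_i\neq z_{\omega'}+u_{i'}$ for all $i'\neq i$ and $\omega'\in\cI$. For independent uniform $u_i$, a given pair fails to be isolated with probability at most $M|\cI|/|Y|\leq1/2$. Fix translations with at least $M|S|/2\geq M|\cI|/24$ isolated pairs.

The strings $z_\omega+u_i$ of the isolated pairs are distinct. By Lemma~\ref{lem:cos}, finitely many tuples $(\theta_i)_i$ realize all vectors of nonzero signs of the corresponding numbers $\cos\Phi_\omega(\theta_i)$. We use only these tuples. Error terms $o(\varepsilon)$ below refer to $\varepsilon\to0$ with everything else fixed.

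\emph{Step 3: Unitary gates.} Let $J_\varepsilon$ rotate $|0)$ towards $|1)$ by the angle $\varepsilon$ on site $1$. Apply $VJ_\varepsilon V^{-1}$ for $V=V_1,V'_1,\ldots,V_M,V'_M$ in turn. The depth is $\cO(MT)$. Each factor is the identity at $\varepsilon=0$, so the output is
\[
|0^n)+\varepsilon\sum_i\xi_i+o(\varepsilon).
\]
Now use the parameters $\theta_i/2$. The string of an isolated pair is then observed with probability
\[
2\lambda^2\varepsilon^2\big(1+\cos\Phi_\omega(\theta_i)\big)+o(\varepsilon^2).
\]
For one sufficiently small $\varepsilon$, these strings are pseudo-shattered with threshold $2\lambda^2\varepsilon^2$.

\emph{Step 4: Quantum operations.} First depolarize every qudit to obtain $|0^n)$. For a gate $A$, write $\mathbf0$ for the all-zero string on its sites. If $A|\mathbf0)=|\mathbf0)$ and $(\mathbf0|A=(\mathbf0|$, define the \emph{damped} gate
\[
\widehat A=|\mathbf0)(\mathbf0|+\kappa\big(A-|\mathbf0)(\mathbf0|\big).
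\]
It acts as $A$ on $|\mathbf0)$ and as $\kappa A$ on all other basis vectors. On site $1$ we also use
\[
K_\varepsilon=|0)(0|+\kappa\big(\id-|0)(0|+\varepsilon|1)(0|\big)\qquad(0\leq\varepsilon\leq1).
\]
By Lemma~\ref{lem:damp}, one $\kappa$ depending only on $d$ and our coordinates makes all gates in this step channels. For a circuit $V$, let $\widehat V$ be the circuit with all gates damped, and let $\widetilde V$ be the inverse circuit with all gates damped.

Call a positive diagonal matrix a \emph{weight} if its entry at $0^n$ is $1$ and it depends neither on the $\theta_i$ nor on $\varepsilon$. Call a weight \emph{coarse} if its entry at a string depends only on the support. We claim that for $V\in\{V_i,V_i'\}$,
\begin{equation}\label{eq:weight}
\widehat VK_0\widetilde V\ \text{ is a weight that is constant on }\{1,\ldots,D-1\}^n+u_i.
\end{equation}

To prove this, consider $P_u$. On a string in $Y$, each of its gates contributes a factor $\kappa$. On any other string, its gates only move labels around, so the number of factors depends only on the support. Hence $\widehat P_u=P_u\Delta_0$ and $\widetilde P_u=\Delta_0P_u^{-1}$, where $\Delta_0$ is a coarse weight that is constant on $Y$. The matrix $K_0$ is also a coarse weight that is constant on $Y$. Both therefore commute with $E$, and $\widehat EK_0\widetilde E=\Delta_0^2K_0$ is a coarse weight.

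Each damped gate of $U_\theta$ is the undamped gate times a coarse weight, and the undamped gate commutes with all coarse weights. So the undamped gates cancel in $\widehat U_\theta\Delta_0^2K_0\widetilde U_\theta$, leaving a coarse weight $\Delta_1$. The same holds for $U'_\theta$. Finally, $\widehat VK_0\widetilde V=P_{u_i}\Delta_0\Delta_1\Delta_0P_{u_i}^{-1}$, which proves \eqref{eq:weight}.

The map $\widehat VK_\varepsilon\widetilde V$ is affine in $\varepsilon$. It sends $|0^n)$ to $|0^n)+\varepsilon\mu V|10^{n-1})$, where $\mu$ is a fixed power of $\kappa$, because every gate of $V$ contributes a factor $\kappa$ on this input. Apply this map for $V_i$ with parameter $\varepsilon$, and then for $V'_i$ with parameter $\beta_i\varepsilon$. The first-order term of the image of $|0^n)$ is
\[
\big(\nu\mu V_i+\beta_i\mu'V'_i\big)|10^{n-1}).
\]
Here $\mu,\mu'$ are the two powers of $\kappa$, and $\nu$ is the constant in \eqref{eq:weight} for $V'_i$. We used that $V_i|10^{n-1})$ is supported on $\{1,\ldots,D-1\}^n+u_i$. The choice $\beta_i=\nu\mu/\mu'$ turns this term into $\nu\mu\xi_i$. Carrying this out for $i=1,\ldots,M$ gives the state
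\[
|0^n)+\varepsilon\xi+o(\varepsilon),\qquad\xi=\sum_i\Delta^{(i)}\xi_i,
\]
where the $\Delta^{(i)}$ are positive multiples of weights. In particular, $\xi$ is supported on $Y$, and its coefficient at the string of an isolated pair has the sign of $\cos\Phi_\omega(\theta_i)$.

It remains to read off these coefficients. The matrix $\Lambda=(\ell_a(B_b))_{a,b\in[D]}$ is invertible, and $f(x_z)=(z|\Lambda^{\otimes n}\rho$ for any state $\rho$. Move the marker along the line and back once more, applying $\Lambda^{-1}$ to each other site if the marker is nonzero. Damp these gates as well. The resulting circuit fixes $|0^n)$. On vectors supported on $Y$ it acts as $\mu''\,\id\otimes(\Lambda^{-1})^{\otimes(n-1)}$, with a fixed $\mu''>0$. By \eqref{eq:dual}, the final state satisfies
\[
f(x_z)=d^{-n}+\varepsilon\mu''\,(z|\xi+o(\varepsilon)\qquad(z\in Y).
\]
For one sufficiently small $\varepsilon$, the points of the isolated pairs are pseudo-shattered with threshold $d^{-n}$. The depth is again $\cO(MT)$.
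\end{proof}

We can now choose the parameters.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We first show that for large $n$ and all $\delta\geq2$,
\begin{equation}\label{eq:brick}
\Pdim(\cH_{\cB_{n,\delta}})=\Omega\big(\min\{D^4n\delta\log(n\delta),\,D^n\}\big).
\end{equation}

Let $D\geq4$ and use Lemma~\ref{lem:orth} with $q=D-1$, so that $p=\Theta(D)$. The width, padded to be even, is at most $C_1(g+\log T/\log D)$ for a constant $C_1\geq1$. Put $\eta=1/(4C_1)$. Let $g$ and $T_*$ be the largest powers of $64$ that are at most $\eta n$ and $D^{\eta n}$, respectively. If $n$ exceeds an absolute constant, then $g\geq64$ and $T_*\geq n^2$. Moreover, for every $T\leq T_*$ the width is at most $n$, and
\[
|\cI|=p^4gTR\leq p^4n^2D^{2\eta n}\leq D^n/4.
\]
Choose a constant $C_2\geq2$ so that the circuits of Lemmas~\ref{lem:orth} and~\ref{lem:sum} fit into brickworks of depth $C_2T$ and $C_2MT$, respectively. There are three cases.
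\begin{enumerate}
\item If $\delta<C_2$, then \eqref{eq:brick} follows from Lemma~\ref{lem:two}.
\item If $C_2\leq\delta<C_2T_*$, let $T$ be the largest power of $64$ with $C_2T\leq\delta$. Then $gT=\Theta(n\delta)$, and Lemmas~\ref{lem:orth} and~\ref{lem:read} give the lower bound $|\cI|/12=\Omega(D^4n\delta\log(n\delta))$.
\item If $\delta\geq C_2T_*$, apply Lemma~\ref{lem:sum} with $T=T_*$ and
\[
M=\min\big\{\lfloor\delta/(C_2T)\rfloor,\ \lfloor D^n/(4|\cI|)\rfloor\big\}\geq1.
\]
This gives $\Omega(\min\{D^4n\delta R,D^n\})$, where $R=\Omega(n\log D)$. If $n\delta\leq D^n$, then $R=\Omega(\log(n\delta))$. Otherwise the minimum is $D^n$. In both cases \eqref{eq:brick} follows.
\end{enumerate}

The remaining values $D\in\{2,3\}$ occur only for unitary circuits. Group the qudits into $\lfloor n/2\rfloor$ pairs, each of dimension $d^2\geq4$. Two-qudit gates generate the unitary group of four qudits exactly \citep{Brylinski.2002}. The products of at most $k$ gates form a compact set, so by Baire's theorem and compactness of the group, a bounded number of gates suffices. Hence $\cB_{n,\delta}$ simulates a brickwork of depth $\lfloor\delta/C_3\rfloor$ on the pairs, for a constant $C_3$. For unitary circuits we measured only in the computational basis, so these measurements are also products over the original qudits. If $\delta\geq2C_3$, then \eqref{eq:brick} follows from the case already proved, since $(d^2)^{\lfloor n/2\rfloor}\geq d^n/3$. Otherwise it follows from Lemma~\ref{lem:two}.

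Finally, let $\gamma$ be given. If $\gamma\geq n$, put $\delta'=\lfloor2\gamma/n\rfloor$. Then $2\leq\delta'\leq\delta$ and $\gamma\leq n\delta'\leq2\gamma$, so $\cN=\cB_{n,\delta'}$ works by \eqref{eq:brick}. If $n/2\leq\gamma<n$, take the depth-two brickwork on the first $\gamma$ qudits and use Lemma~\ref{lem:two}.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Gate Complexity of State Preparation}
\citet{Caro.2020} showed that preparing all uniform superpositions over subsets of $\{0,1\}^k$ requires $\delta\gamma^2\log\gamma=\Omega(2^k)$. Theorem~\ref{thm:main} gives the order $2^k/k$ familiar from counting arguments, even if only the set of possible outcomes has to be correct.

\begin{corollary}
Suppose that for every $C\subseteq\{0,1\}^k$, some circuit of at most $\gamma$ two-qubit operations, with any number of ancillas, gives positive probability on its first $k$ qubits to exactly the outcomes in $C$. Then $\gamma=\Omega(2^k/k)$.
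\end{corollary}
\begin{proof}
The case $C=\{0,1\}^k$ forces $k\leq2\gamma$. A circuit touches at most $2\gamma$ ancillas, which we reset at the end. This gives circuits of size at most $3\gamma$ on $k+2\gamma\leq4\gamma$ qubits. With a sufficiently small positive threshold they pseudo-shatter $2^k$ basis states. Hence $2^k=\cO(\gamma\log(2\gamma))$.
\end{proof}

The lower bound also shows the limit of this method. A brickwork with $\cO(2^n/n)$ gates on $n$ qubits already has pseudo-dimension $\Theta(2^n)$, the same order as the class of all pure states. Comparing orders of pseudo-dimensions therefore cannot prove that $n$-qubit states need $\omega(2^n/n)$ gates.

\subsection{Learnability of Quantum Circuits}
In the learning problem of \citet{Caro.2020}, an example consists of an input state, a measurement outcome and its probability. We remove a factor $\delta\gamma$ from their sample bound, and we need no gap between the training and test tolerances.

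\begin{corollary}
Let $2\leq n\leq2\gamma$, $\beta\geq0$ and $\varepsilon,\zeta\in(0,1/2)$. Let $f_*$ be the function, with variable input, of a circuit of at most $\gamma$ operations. Draw
\[
m=\cO\Big(\frac1\varepsilon\Big(d^8\gamma\log(2\gamma)\log\frac1\varepsilon+\log\frac1\zeta\Big)\Big)
\]
independent examples from any distribution, where the implied constant is sufficiently large. With probability at least $1-\zeta$, every such function $f$ with $|f-f_*|\leq\beta$ on the examples satisfies $\mathbb P[|f-f_*|>\beta]\leq\varepsilon$.
\end{corollary}
\begin{proof}
Membership of a point in the set $\{|f-f_*|>\beta\}$ is determined by the signs of two polynomials in the gate entries. The count in the proof of the upper bound, with Remark~\ref{rem:inputs}, shows that these sets have VC-dimension $k=\cO(d^8\gamma\log(2\gamma))$. By the $\varepsilon$-net theorem \citep{Blumer.1989}, a sample of size $\cO((k\log(1/\varepsilon)+\log(1/\zeta))/\varepsilon)$ meets all such sets of probability more than $\varepsilon$, except with probability $\zeta$.
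\end{proof}

If an example reveals only whether a probability reaches a given threshold, we obtain the exact order of the sample complexity.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for sufficiently small error $\varepsilon$ and failure probability $\zeta$, the realizable PAC sample complexity of the concepts $(x,y)\mapsto\mathbf{1}[f(x)\geq y]$, $f\in\cH_{\delta,\gamma}$, is
\[
\Theta\Big(\frac{\min\{D^4\gamma\log\gamma,\,D^n\}+\log(1/\zeta)}{\varepsilon}\Big).
\]
\end{corollary}
\begin{proof}
These concepts have VC-dimension $k=\Pdim(\cH_{\delta,\gamma})$. With improper learners allowed, the optimal sample complexity is $\Theta((k+\log(1/\zeta))/\varepsilon)$ \citep{Hanneke.2016}.
\end{proof}

\section{Open Problems}\label{sec:open}
Our lower bound assumes $n\geq n_0$, and we have not optimized the constants. For fixed $d$ this assumption affects only constant factors. Does the formula persist for very few qudits of growing dimension, for instance $n=5$?

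The margins in our constructions are extremely small, so they give no lower bound for learning probabilities to a fixed additive error. How large can the margin be while the fat-shattering dimension still has the order in Theorem~\ref{thm:main}?

Brickworks are extremal up to a constant factor. Is there a comparable formula for each individual architecture? Finally, for variable inputs our bounds match only until they reach $D^n$. Does the growth continue up to $D^{2n}$?

\appendix
\section{Proof of Lemma~\ref{lem:orth}}
We record nonzero flags in a tree of small counters. Counters higher in the tree communicate over longer distances, but are updated less often.

\begin{proof}
First let $q\geq q_0:=2916\cdot128$. Since $2916=162\cdot2\cdot9$, a site can hold a site of Lemma~\ref{lem:linear}, a flag, and a counter in $\IZ_9$. All gates below are extended by the identity on unused basis vectors.

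Pad the circuits of Lemma~\ref{lem:linear} to a brickwork of width $2^k$ and depth $t=4^h$, with $h\geq1$. This changes width and depth by constant factors. If $T\geq g^2$, then $4^k=\cO((g+\log T)^2)=\cO(T)$, so we can also arrange $h\geq k$. Rescale the gates and dilate them as in \eqref{eq:dilate}, using the same flags in every layer.

\emph{The counters.} The flags are the registers of level $0$. For $1\leq\ell\leq\min\{h,k\}$, each dyadic interval of $2^\ell$ sites has a counter of level $\ell$, stored at the last site of its left half. Its children are the two registers of level $\ell-1$ in that interval. No site receives two counters.

For $k<\ell\leq h$ there is one counter of level $\ell$, whose only child is the counter of level $\ell-1$. These counters are stored in order on extra sites to the right, $\lfloor\log_9q\rfloor$ per site. This adds $\cO(1+\log T/\log q)$ sites. All flags and counters start at $0$.

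Round $s\in\{1,\ldots,t\}$ first applies the $s$th dilated layer. Then it goes through $\ell=1,\ldots,h$ in increasing order. If $4^{\ell-1}$ divides $s$, it adds to each counter of level $\ell$ the number of its nonzero children, modulo $9$.

A counter of level $\ell$ is within distance $2^\ell$ of its children, and counters of the same level work in disjoint intervals. With swaps, an update of level $\ell$ therefore takes $\cO(2^\ell)$ layers of permutation gates. The total depth is
\[
t+\sum_{\ell=1}^h\frac{t}{4^{\ell-1}}\,\cO(2^\ell)=\cO(T).
\]
Call this circuit $U_\theta$.

\emph{Correctness.} Let $\Pi$ project onto the strings in which all counters of level $h$ are zero. Expand $\Pi U_\theta|0^w)$ as a sum over paths of basis strings. We claim that on every contributing path, all registers of level $\ell$ are zero at the end of every round divisible by $4^\ell$. Here round $0$ is the initial state.

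For $\ell=h$, this holds by the definition of $\Pi$. Suppose that it holds for some $\ell\geq1$. Between the ends of two consecutive such rounds, a counter of level $\ell$ receives four increments from $\{0,1,2\}$. Their sum is at most $8$ and is divisible by $9$, so they all vanish. These increments occur in the rounds divisible by $4^{\ell-1}$, after the last change to the children in those rounds. This proves the claim for $\ell-1$.

At level $0$, the claim says that all flags vanish after every layer. Conversely, on any path with this property all counters remain zero. The sum over these paths selects the upper left block of every dilation. Hence
\[
\Pi U_\theta|0^w)=\lambda\,v_\theta\otimes|0\cdots0),
\]
where $v_\theta$ is the output in Lemma~\ref{lem:linear}, and $\lambda>0$ is the product of the scale factors. So $U_\theta$ displays the cosines at the old strings extended by zeros. If $T\geq g^2$, there is a single counter of level $h$, and $2\Pi-\id$ is a one-site orthogonal gate. Then $U'_\theta=(2\Pi-\id)U_\theta$ satisfies \eqref{eq:clean}.

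\emph{Small local dimension.} Let $3\leq q<q_0$. Take the construction for $q_0$, which has the same value $p=128$. Encode each of its sites in $b=\lceil\log_3q_0\rceil$ sites, with $0$ encoded as $0^b$, and place $2b$ auxiliary sites next to them. Each gate becomes an orthogonal matrix on at most $2b$ sites.

List the basis strings of these sites so that consecutive strings differ at one site. Givens elimination writes the matrix as a product of boundedly many orthogonal maps, each acting only on the span of two consecutive strings. Such a map is a one-site gate conditioned on the labels of the other sites.

Two conditions can be merged by adding their indicators modulo $3$ to an auxiliary site, which then has label $2$ exactly if both hold. This uses two permutation gates, each on two sites. Repeating it places the conjunction of all conditions on one site. Apply the gate conditioned on that site, and undo the additions. Including swaps, this increases width and depth by constant factors and returns all auxiliary sites to $0$. Padding to a brickwork makes the gate positions independent of $\theta$.
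\end{proof}

\end{document}
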